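# Accelerating Non-Smooth Distributed Sampling with Error Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits $n$ workers must exchange to sample from a log-concave density on $\mathbb R^d$ whose potential is split among them. The average of the local functions is convex and $G$-Lipschitz, and the prior is Gaussian with precision $\mu$. We assume neither smoothness nor similarity of the local functions. With $\kappa=G^2/\mu$, we show that $\tilde O(d+\sqrt{d\kappa})$ bits per worker suffice, at polylogarithmic cost in the accuracy. Earlier samplers for this class give $\tilde O(\kappa)$. Our method combines Hamiltonian dynamics with error feedback, and it treats the compression error as part of the Gibbs measure.

As a consequence, a convex $G$-Lipschitz average can be minimized to accuracy $\epsilon$, from distance $D$, with $\tilde O(dGD/\epsilon)$ bits per worker. This removes the factor $d^{1/4}$ from the communication volume of distributed randomized smoothing. In high dimension, both bounds are optimal up to logarithms among protocols based on linear compression.

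## 1 Introduction

Our goal is to draw a sample from
$$\pi(x)\propto\exp\Big(-f(x)-\frac\mu2\|x\|^2\Big),\qquad f:=\frac1n\sum_{i=1}^n f_i, \tag{1}$$
where only worker $i$ has access to $f_i:\mathbb R^d\to\mathbb R$. The average $f$ is convex and $G$-Lipschitz. The local functions may be non-convex and arbitrarily dissimilar. We write $\kappa:=G^2/\mu$.

Such densities arise as posteriors for hinge, absolute and quantile losses, and as exponential mechanisms in private learning. The sampler of Gopi et al. (2022) uses $\tilde O(\kappa)$ function values, so with shared randomness it needs $\tilde O(\kappa)$ scalars per worker. For $\kappa\le d$, this is cheaper than sending one gradient. We study the regime $\kappa>d$.

For smooth potentials, momentum replaces the condition number by its square root. Without smoothness, exchanging gradients cannot achieve this (Section 4.3). Whether any protocol can accelerate was, to our knowledge, open. A related gap is known in optimization. When only $f$ is Lipschitz, the method of Scaman et al. (2018) sends $d^{1/4}GD/\epsilon$ vectors, while their lower bound is $GD/\epsilon$.

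We show that acceleration is possible and that the factor $d^{1/4}$ can be removed from the communication volume. The number of bits sent and received by each worker is
$$\text{sampling:}\quad\tilde O\big(d+\sqrt{d\kappa}\big),\qquad\qquad\text{optimization:}\quad\tilde O\Big(\frac{dGD}{\epsilon}\Big).$$
Neither bound depends on the heterogeneity of the data, even through logarithms.

We also prove lower bounds for protocols that communicate adaptively chosen linear measurements. In high dimension, the number of scalars they need is
$$\text{sampling:}\quad\Omega\Big(\frac{\sqrt{d\kappa}}{\log d}\Big),\qquad\qquad\text{optimization:}\quad\Omega\Big(\frac{dGD}{\epsilon\log d}\Big).$$
This class contains our method and the methods above, so its complexity is determined up to logarithms. We do not prove a lower bound for non-linear protocols.

## 2 Related Work

Compressed and federated samplers were studied by Vono et al. (2022), Sun et al. (2022), Karagulyan and Richtárik (2023), who use error feedback, and Liang et al. (2026). These works concern smooth potentials, and on general heterogeneous data their cost is polynomial in $1/\epsilon$. For Lipschitz potentials, the closest result is that of Gopi et al. (2022). It builds on the proximal sampler (Lee et al., 2021; Chen et al., 2022), as does our local step.

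Error feedback goes back to Seide et al. (2014) and was analyzed through a virtual sequence by Stich et al. (2018). We use the observation of Stich (2020) that, under a synchronized linear compressor, the averaged memory evolves as it would on a single worker. Shared random projections were used for smooth optimization by Yue et al. (2023). For non-smooth optimization, $O(1/\epsilon)$ vectors were known to suffice when every $f_i$ is convex and Lipschitz, with the local Lipschitz constants entering the bound (Lan et al., 2020; Scaman et al., 2018).

Our sign flips follow the bouncy particle and Zig-Zag samplers (Bouchard-Côté et al., 2018; Bierkens et al., 2019). Chen et al. (2026) combine bounces with proximal steps for smooth targets. The transport corrector in our proof is due to Lu (2026). Related entropy estimates appear in Monmarché and Wang (2026) and Mitra et al. (2026). The new difficulty here is that the position moves with a compressed velocity. We handle it by smoothing the corrector and bounding the resulting error in the force.

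Our lower bound uses a spiked Wigner matrix, as Simchowitz et al. (2018) do for matrix-vector queries. We count individual linear measurements instead.

## 3 Assumptions

### 3.1 Regularity

The function $f$ is convex and $G$-Lipschitz on $\mathbb R^d$, and $G,\mu$ are known. Each $f_i$ is locally Lipschitz, so that $\nabla f=\frac1n\sum_i\nabla f_i$ almost everywhere. We set gradients to zero where they do not exist.

### 3.2 Communication

The workers and a server share a source of randomness and compute locally with real numbers. Messages are bit strings. All random draws in our algorithm are shared.

The only operation that communicates is the **average** of scalars $s_1,\dots,s_n$, with range $R$ and precision $\delta$. Worker $i$ rounds $s_i/\delta$ to an integer and sends it modulo $2\lceil n(R/\delta+1)\rceil+1$. The server returns the modular sum (cf. Körner and Marton, 1979). If $|\frac1n\sum_i s_i|\le R$, this determines the average within $\delta$, however large the $s_i$ are. It costs $O(\log(nR/\delta))$ bits per worker.

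### 3.3 Notation

For a convex potential $\varphi$ and $t>0$, define its smoothing and the associated posterior by
$$e^{-\varphi_t}:=e^{-\varphi}*N(0,tI),\qquad \pi^\varphi_t(x\mid y)\propto e^{-\varphi(x)-\|x-y\|^2/(2t)}.$$
A vector $g$ is an *$\alpha$-subgradient* of $\varphi$ at $x$ if $\varphi(x+a)\ge\varphi(x)+\langle g,a\rangle-\alpha$ for all $a$. A law is *$M$-warm* if it is at most $M$ times the target. The notation $\tilde O$ hides powers of $\log(2nd(1+\kappa)/\epsilon)$. The letters $c$ and $C$ denote small and large universal constants.

## 4 Sampling with Error Feedback

Table 1 compares our results with earlier bounds.

| Method | Sampling | Optimization |
|---|---|---|
| Subgradient method | – | $O(d(GD/\epsilon)^2)$ |
| Scaman et al. (2018) | – | $O(d^{5/4}GD/\epsilon)$ |
| Gopi et al. (2022) | $\tilde O(\kappa)$ | $\tilde O(d(GD/\epsilon)^2)$ |
| Theorem 1, Corollary 3 | $\tilde O(\sqrt{d\kappa})$ | $\tilde O(dGD/\epsilon)$ |
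| Lower bound, Theorem 10 | $\Omega(\sqrt{d\kappa}/\log d)$ | $\Omega(dGD/(\epsilon\log d))$ |

*Table 1: Scalars per worker, for $\kappa\ge d$ and $\epsilon\le GD$. The last row holds for linear protocols in high dimension.*

### 4.1 The Sampler, Algorithm 1

By rescaling $x$ and increasing $G$ if needed, we may assume $\mu=1$ and $G\ge\sqrt d$. Put $V:=f+\frac12\|\cdot\|^2$ and
$$\ell:=\Big\lceil C\log\frac{2G}\epsilon\Big\rceil,\quad \delta:=e^{-\ell},\quad \eta:=\frac d{G^2},\quad\sigma:=\frac1{6G\sqrt\ell},\quad R:=CG\sqrt d\,\ell^2 .$$

The position $x$, an anchor $w$ and the velocity $u$ are public. Worker $i$ accumulates its gradients in a private memory $e^i$.

> **Algorithm 1** (one phase, with input $x$)
>
> 1. Draw $w\sim N(x,\eta I)$, $v,e\sim N(0,I)$ and $\tau\sim\mathrm{Unif}[0,5]$. Set $u:=v+e$, and $e^i:=e$ for all $i$.
> 2. Until time $\tau$, follow $\dot x=\dot w=u$ and $\dot e^i=\nabla f_i(x)+x$. Three independent Poisson clocks of rate $R$ trigger the following events.
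>    - *Refresh.* Draw a uniform unit vector $g$ and $\zeta\sim N(0,1)$. Let $a$ be the average of the $\langle g,e^i\rangle$. Subtract $(a-\zeta)g$ from $u$ and from every $e^i$.
>    - *Tilt.* Proceed as in a refresh, and also compute the average $b$ of the $\langle g,\nabla f_i(x)+x\rangle$. Before subtracting, replace $\zeta$ by $-\zeta$ with probability $\min\{1,(2d\zeta b)_+/R\}$.
>    - *Local step.* Set $x:=\mathrm{Local}(x,w,\eta)$.
> 3. Draw $y\sim N(w,\frac\eta4I)$. Repeat $x:=\mathrm{Local}(x,y,\frac{5\eta}4)$ a total of $36d\ell$ times, and return $x$.
>
> **Local**$(x,w,t)$
>
> 1. Draw the Brownian bridge point $p\sim N\big(x+\frac{\sigma^2}t(w-x),\ \sigma^2(1-\frac{\sigma^2}t)I\big)$.
> 2. Draw independent $x_0,x_1,\ldots\sim N\big(\frac p{1+\sigma^2},\frac{\sigma^2}{1+\sigma^2}I\big)$.
> 3. For $j=1,2,\dots$, obtain $f(x_0)-f(x_j)$ by averaging, and return $x_j$ with probability $\min\{1,e^{f(x_0)-f(x_j)-1}\}$.

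We abort, with arbitrary output, if a phase has more than $30R$ events or a call to Local has more than $10\ell$ trials.

The full sampler uses annealing. Let $J:=\lceil\log_2(G^2/\delta^2)\rceil$ and start from $N(0,2^JI)$. For $\beta=2^{-J+1},\dots,\frac12,1$, run $C\ell^2$ phases for the potential $\beta V$. Each stage works in the variable $\sqrt\beta\,x$, in which $\beta V$ again has the form (1) with $\mu=1$ and Lipschitz constant at most $G$.

**Theorem 1 (Sampling).** *Let $f$ be convex and $G$-Lipschitz, and let $\epsilon\in(0,1)$. The output of the sampler is within total variation distance $\epsilon$ of $\pi$. Every worker sends and receives $\tilde O(d+\sqrt{d\kappa})$ bits.*

**Remark 2.** The line integrals in step 2 are computed locally. They can be replaced by Monte Carlo sums over shared Poisson times of rate $G^2/\delta^3$. By Doob's inequality, the error in the averaged memory then stays below $\delta$ with probability $1-O(\delta)$. Appendix D absorbs such errors, so polynomially many local gradients suffice.

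### 4.2 Optimization

**Corollary 3.** *Let $f$ be convex and $G$-Lipschitz, with a minimizer of norm at most $D$, and let $\epsilon\le GD$. With $dGD/\epsilon\cdot\mathrm{polylog}(2ndGD/\epsilon)$ bits per worker, one can find $x$ such that $f(x)-\min f\le\epsilon$ with probability at least $0.9$.*

*Proof.* Sample to accuracy $1/20$ from the potential $\varphi=\frac{9d}\epsilon f+\frac d{2D^2}\|\cdot\|^2$, for which $\kappa=81d(GD/\epsilon)^2$. By (A4) in the appendix, an exact sample has $\varphi(x)\le\min\varphi+8d$ with probability at least $0.95$. In that case $\frac{9d}\epsilon(f(x)-\min f)\le 8.5d$. ∎

### 4.3 Discussion

**Compression is necessary.** Even randomized methods need $\Omega(\min\{(GD/\epsilon)^2,d\})$ subgradient queries to minimize $f$ (Nemirovski and Yudin, 1983; Garg et al., 2021). By the reduction above, a sampler that averages a full gradient at every query sends $\Omega(\min\{\kappa,d^2\})$ scalars when $\kappa\ge Cd$.

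**The role of the memory.** Let $e:=\frac1n\sum_ie^i$. The virtual momentum $v:=u-e$ is unchanged by all events and satisfies $\dot v=-\nabla V(x)$ exactly. Compression therefore causes no friction. The tilts make $e$ a standard Gaussian at equilibrium, independent of $x$ and $v$, so compression causes no bias either.

**Rounds.** Each message carries one scalar, so the number of rounds is of the same order as the number of scalars. Our results concern communication volume only.

### 4.4 Convergence Proof

We first analyze an *ideal phase*, which differs from Algorithm 1 in three ways:

- Averages are exact, and there are no aborts.
- Local returns an exact draw from $\pi^V_{\sigma^2}(\cdot\mid p)$.
- Extra events reverse the sign of $a=\langle g,e\rangle$ and keep $v$ fixed. Their intensity, with respect to time and the uniform law of $g$, is $(2dab-R)_+$, where $b=\langle g,\nabla V(x)\rangle$.

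By linearity, $(x,w,v,e)$ is a Markov process that depends on the $f_i$ only through $f$.

**Lemma 4 (Invariance).** *The ideal process preserves*
$$\Pi\propto\exp\Big(-V(x)-\frac{\|x-w\|^2}{2\eta}-\frac{\|v\|^2+\|e\|^2}2\Big).$$
*This remains true without the refreshes and local steps.*

The proof is in Appendix B. It follows that an ideal phase preserves $\pi$, and hence preserves $M$-warmness.

Fix an input law that is $M$-warm for some finite $M$, and run step 2 on all of $[0,5]$. Let $H_t$ be the KL divergence of the state from $\Pi$. Thus $H_0$ is the divergence of the input from $\pi$.

For the analysis, we attach two variables to the state. The first is the bridge point $p$ of Local$(x,w,\eta)$. The second is $y:=w+z$, where $z\sim N(0,\frac\eta4I)$ is independent of the trajectory. At equilibrium, $x,p,w,y$ are the positions at times $0,\sigma^2,\eta,\frac{5\eta}4$ of a Brownian motion started from $\pi$. In particular, $y$ has potential $F:=V_{5\eta/4}$.

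Write $\mathrm{KL}(a\mid b)$ for the expected divergence of the law of $a$ given $b$ from its equilibrium counterpart. At each time, define
$$H^y:=\mathrm{KL}(y),\quad H^w:=\mathrm{KL}(w\mid y),\quad H^v:=\mathrm{KL}(v\mid y),\quad H^x:=\mathrm{KL}(x\mid p,w),$$
and $\mathcal E:=\mathbb E\|\mathbb E[e\mid x,w,v]\|^2$. The chain rule, convexity of KL and data processing give
$$H^y_t+H^w_t+H^v_t\le H_t\le H_0. \tag{2}$$

**Dissipation.** The two frequently updated variables stay close to equilibrium on average.

**Lemma 5.** $\displaystyle R\int_0^5\Big(H^x_t+\frac{\mathcal E_t}{2d}\Big)dt\le H_0$.

*Proof.* A local step lowers the divergence by at least $\mathrm{KL}(x\mid p,w,v,e)\ge H^x$. A refresh in direction $g$ lowers it by the conditional divergence of $\langle g,e\rangle$ given all other coordinates. By convexity and (A2), this is at least $\frac12\mathbb E\langle g,\mathbb E[e\mid x,w,v]\rangle^2$, whose mean over $g$ is $\mathcal E/(2d)$.

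Condition on the last ring of these two clocks in $[t,t+h]$, if there is one. By Lemma 4, the remaining evolution does not increase the divergence. Convexity and the monotonicity of $H$ give
$$H_{t+h}\le H_t-e^{-2Rh}R\int_t^{t+h}\Big(H^x_s+\frac{\mathcal E_s}{2d}\Big)ds.$$
Sum over a partition of $[0,5]$ and let $h\to0$. ∎

**Bound on the force.** The next lemma takes the place of smoothness. It passes an approximate subgradient from $x$ to $p$, then to $w$, and then to $y$.

**Lemma 6.** *The vector $\mathbb E[\nabla V(x)\mid y]$ is an $\alpha(y)$-subgradient of $F$ at $y$, where*
$$\mathbb E\alpha\le H^w+360\,d\ell\,H^x+\frac1{2\ell}.$$

*Proof. From $x$ to $p$.* Condition on $(p,w)$. Let $k$ be the divergence of the law of $x$ from $\pi^V_{\sigma^2}(\cdot\mid p)$, so that $\mathbb Ek=H^x$. Let $g_1:=\mathbb E[\nabla V(x)\mid p,w]$.

The function $V(\cdot+a)-V$ is $(2G+\|a\|)$-Lipschitz and is at least $\langle\nabla V,a\rangle+\|a\|^2/2$. Since $\sigma\le\frac12$,
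$$V(x'+a)-V(x')+\frac{\|x-x'\|^2}{4\sigma^2}\ge\langle\nabla V(x),a\rangle+\frac{\|a\|^2}2-\sigma^2(2G+\|a\|)^2\ge\langle\nabla V(x),a\rangle-8\sigma^2G^2 .$$
By (A3), $g_1$ is an $\alpha_1$-subgradient of $V_{\sigma^2}$ at $p$, with $\alpha_1=k+8\sigma^2G^2$.

Now put $s:=\mathbb E[\nabla V(x)+(x-p)/\sigma^2\mid p,w]$. Under $\pi^V_{\sigma^2}(\cdot\mid p)$ this expectation vanishes, by integration by parts. Apply Pinsker's inequality to $\nabla f$ and Talagrand's inequality to the linear terms. This gives
$$\|s\|^2\le(G+\sigma+1/\sigma)^2\cdot2k\le 8k/\sigma^2. \tag{3}$$

*From $p$ to $w$.* Condition on $w$, and put $\eta':=\eta-\sigma^2$. The law $\nu$ of $p$ is a Gaussian convolution, so it has finite Fisher information. Differentiating the bridge density shows that
$$s=g_1+\nabla\log\nu(p)+(p-w)/\eta'.$$

Let $S$ be the Brenier map from $\nu$ to $\nu':=\pi^{V_{\sigma^2}}_{\eta'}(\cdot\mid w+a)$, and write $S(p)=p+a+r$. By the first step and (A5),
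$$\begin{aligned}V_{\sigma^2}(S(p))&\ge V_{\sigma^2}(p)+\langle g_1,a+r\rangle-\alpha_1,\\ \textstyle\int\nu'\log\nu'&\ge\textstyle\int\nu\log\nu+\mathbb E\langle\nabla\log\nu,a+r\rangle .\end{aligned}$$
Also $S(p)-(w+a)=p-w+r$ and $\mathbb E\nabla\log\nu=0$. Apply the variational formula (A1) at $w+a$, where $\nu'$ attains the minimum, and then at $w$. We obtain
$$V_\eta(w+a)\ge V_\eta(w)+\langle\mathbb Eg_1,a\rangle-\mathbb E\alpha_1+\mathbb E\Big[\langle s,r\rangle+\frac{\|r\|^2}{2\eta'}\Big].$$
The last term is at least $-\frac\eta2\mathbb E\|s\|^2$. So $g_2:=\mathbb E[\nabla V(x)\mid w]$ is an $\alpha_2(w)$-subgradient of $V_\eta$ at $w$. By (3), after averaging over $w$,
$$\mathbb E\alpha_2\le8\sigma^2G^2+5\frac\eta{\sigma^2}H^x .$$

*From $w$ to $y$.* Since $V_\eta$ is $1/\eta$-smooth,
$$V_\eta(w')+V_\eta(2w-w')\le2V_\eta(w)+\|w-w'\|^2/\eta .$$
Combine this with the subgradient inequality for $g_2$ at the points $2w-w'$ and $w'+a$:
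$$V_\eta(w'+a)-V_\eta(w')+\|w-w'\|^2/\eta\ge\langle g_2,a\rangle-2\alpha_2 .$$
Now apply (A3), with $t=\eta/4$, to the law of $w$ given $y$. This gives $\mathbb E\alpha\le H^w+2\mathbb E\alpha_2$. The claim follows from $\eta/\sigma^2=36d\ell$ and $16\sigma^2G^2\le\frac1{2\ell}$. ∎

**The corrector.** Let $T_t$ be the Brenier map from the law of $y_t$ to the law with potential $F$. The potential of $y_t$ has Hessian at most $\frac4\eta I$. The function $F$ is $\frac49$-strongly convex, because $\eta\le1$. By Caffarelli's theorem, $T_t$ is $\Lambda$-Lipschitz with $\Lambda:=3/\sqrt\eta$. Define
$$X_t:=T_t(y_t),\qquad \mathcal C_t:=\mathbb E\langle v_t,y_t-X_t\rangle .$$
Then $\mathcal C_0=0$. By Cauchy–Schwarz, (A2) and (2),
$$|\mathcal C_t|\le\sqrt{2H^v_t}\,\sqrt{\tfrac92H^y_t}\le\tfrac32H_0. \tag{4}$$

**Lemma 7.** *The function $\mathcal C$ is absolutely continuous, and for almost every $t$,*
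$$\dot{\mathcal C}\le\mathbb E\big[\langle\nabla V(x),X-y\rangle+F(y)-F(X)\big]-H^y+4H^v+\Lambda\mathcal E .$$

The proof is in Appendix C. Lemmas 5–7 combine into a contraction.

**Lemma 8 (One phase).** *The output of an ideal phase has divergence at most $0.95H_0+0.05/\ell$ from $\pi$.*

*Proof.* Use Lemma 6 with $a=X-y$ in Lemma 7. Together with (2), this gives
$$\dot{\mathcal C}\le4H_0-5H^y+360\,d\ell H^x+\Lambda\mathcal E+\frac1{2\ell}.$$
We have $R\ge\max\{360d\ell,2d\Lambda\}$. By Lemma 5, the terms with $H^x$ and $\mathcal E$ therefore integrate to at most $H_0$. Integrating over $[0,5]$ and using (4),
$$\mathbb E_\tau H^y_\tau\le0.9H_0+0.1/\ell .$$

Given $y$, step 3 runs the proximal sampler for $\pi^V_{5\eta/4}(\cdot\mid y)$. Indeed, $p$ is an invertible affine function of $x+N(0,hI)$ for some $h\ge\sigma^2$. By (A6), its $\eta/\sigma^2$ iterations at least halve $\mathrm{KL}(x\mid y)$. For fixed $\tau$, the output thus has divergence at most $H^y_\tau+\frac12(H_0-H^y_\tau)$. Average over $\tau$ by convexity. ∎

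**Finite messages.** Appendix D proves the following comparison.

**Lemma 9.** *Let $M:=2e^{2(d+\ell)}$. On an $M$-warm input, Algorithm 1 and the ideal phase can be coupled to agree with probability $1-O(R\ell\delta)$.*

*Proof of Theorem 1.* We may take $\ell\ge100$. Let $P$ consist of $C\ell$ ideal phases. By Lemma 8, $P$ maps every $M/\delta$-warm law to divergence at most $0.02$, and hence to total variation at most $0.1$.

Exact invariance lets us amplify this. Let $\nu$ be $M$-warm, with $\mathrm{TV}(\nu,\pi)=\Delta\ge\delta$. Write $\nu-\pi=\Delta(\nu_+-\nu_-)$, where $\nu_\pm$ are $M/\delta$-warm probability laws. Then
$$\mathrm{TV}(\nu P,\pi)=\Delta\,\mathrm{TV}(\nu_+P,\nu_-P)\le\Delta/5,$$
and $\nu P$ is still $M$-warm. After $\ell$ applications of $P$, the distance is at most $\delta$. By Lemma 9, one stage of the actual sampler maps an $M$-warm law to within $O(R\ell^3\delta)$ of its target.

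Next, let $\pi^{(\beta)}\propto e^{-\beta V}$. By the log-Sobolev inequality, the initial Gaussian has divergence at most $\delta^2/2$ from $\pi^{(2^{-J})}$. Moreover,
$$\pi^{(\beta)}/\pi^{(2\beta)}\le e^{\beta(V-\min V)}.$$
By (A4), the exponent exceeds $2(d+\ell)$ with $\pi^{(\beta)}$-probability at most $\delta$. So each target is within $\delta$ of an $M$-warm law for the next one.

The errors of the $O(\ell)$ stages add up to $O(R\ell^4\delta)\le\epsilon$. There are $O(\ell^3)$ phases, each using $O(R\ell)$ averages, which gives the bit count. ∎

## 5 A Lower Bound for Linear Protocols

In each step, a *linear protocol* picks a line in $\mathbb R^d$. It then receives the exact value of one scalar linear functional of the values and gradients of $f$ on the lines picked so far. The functional may be a finite sum or an integral. All choices may depend on shared randomness and on earlier answers.

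This model covers function-value methods, and synchronized linear compressors with or without error feedback. In $d$ steps it can also average a full gradient over a batch of up to $d$ points. Our sampler with exact averages is a linear protocol with $O(1)$ steps per average.

**Theorem 10.** *Let $C\le GD/\epsilon\le d^c$. Every linear protocol with the guarantee of Corollary 3 needs $\Omega(dGD/(\epsilon\log d))$ steps. For $Cd\le\kappa\le d^{1+c}$, sampling from (1) to total variation $1/20$ needs $\Omega(\sqrt{d\kappa}/\log d)$ steps.*

Let $\theta,\xi\sim N(0,I/d)$ be independent. Let $W$ be an independent GOE matrix, with variance $1/d$ off the diagonal and $2/d$ on it. For small $\gamma>0$, put $b:=\gamma\theta+\xi$. The next lemma, proved in Appendix E, shows that information about $\theta$ accumulates slowly.

**Lemma 11.** *Let $d^{-1/8}\le\gamma\le c$ and $N\le d^{3/2}$. Suppose an algorithm sees $b$, makes $N$ adaptive scalar linear measurements of $W+\theta\theta^\top$, and outputs a unit vector $\hat x$. Then*
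$$\mathbb P\big(\langle\theta,\hat x\rangle^2\ge\gamma/40\big)\le C\gamma\Big(1+\frac{N\log d}d\Big).$$

*Proof of Theorem 10.* By rescaling, take $G=3$, $D=3/\sqrt\gamma$ and $\epsilon=\sqrt\gamma/10$, so that $GD/\epsilon=90/\gamma$.

*The instance.* Let $\rho_t:=1-t+\frac1{1-t}$ and $B_t:=(\rho_tI-W)^{-1}$. The semicircle law has Stieltjes transform $1-t$ at $\rho_t$. We use the standard bound on $\|W\|$ and the isotropic semicircle law outside the spectrum (Knowles and Yin, 2013). For $\gamma\ge d^{-c}$, they give with probability $1-o(1)$
$$\|W\|\le2+\gamma^3,\qquad \theta^\top B_t\theta,\ \xi^\top B_t\xi\in[1-t-\gamma^5,\,1-t+\gamma^5],\qquad|\theta^\top B_t\xi|\le\gamma^5,$$
for both $t=\gamma$ and $t=\gamma/2$. We work on this event.

Set $A:=\rho_\gamma I-W-\theta\theta^\top$. Since $\theta^\top B_{\gamma/2}\theta<1$, we have
$$0.7\gamma^2I\preceq(\rho_\gamma-\rho_{\gamma/2})I\preceq A\preceq5I.$$
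Also $B_\gamma^2\preceq(B_{\gamma/2}-B_\gamma)/(\rho_\gamma-\rho_{\gamma/2})$, so $\|B_\gamma\theta\|^2$ and $\|B_\gamma\xi\|^2$ are at most $1/\gamma$. The Sherman–Morrison formula gives
$$x_\star:=A^{-1}b=B_\gamma\xi+(1+O(\gamma^4))B_\gamma\theta,$$
and
$$\|x_\star\|\le D,\qquad\langle\theta,x_\star\rangle\ge0.9,\qquad\langle b,x_\star\rangle=1-\gamma^2+O(\gamma^4),\qquad\theta^\top A^{-1}\theta\le1/\gamma .$$

Define
$$f(x):=\sqrt{x^\top Ax-2\langle b,x\rangle+1}=\sqrt{\|A^{1/2}(x-x_\star)\|^2+1-\langle b,x_\star\rangle}.$$
This function is convex and $3$-Lipschitz. Its minimum is attained at $x_\star$ and is at most $2\gamma$.

*An accurate point reveals $\theta$.* An $\epsilon$-minimizer $x$ satisfies $\|A^{1/2}(x-x_\star)\|\le\sqrt\gamma/5$. Hence $\langle\theta,x\rangle\ge0.7$ and $\|x\|\le4/\sqrt\gamma$. It follows that $\langle\theta,x/\|x\|\rangle^2\ge\gamma/40$.

*Simulation.* Given $b$, three linear measurements of $A$ determine $f$ on a line. On all lines picked so far, $\nabla f(x)=(Ax-b)/f(x)$ is then affine in $A$ with known coefficients. So each step of the protocol costs at most four measurements. Off the event above, the simulation may continue arbitrarily.

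The simulation succeeds with probability at least $0.8$. By Lemma 11, it needs $\Omega(d/(\gamma\log d))$ measurements. The sampling bound follows from the reduction in Corollary 3. ∎

## 6 Conclusion

Momentum lowers the communication cost of non-smooth sampling from $\tilde O(\kappa)$ to $\tilde O(d+\sqrt{d\kappa})$, whatever the split of the data. The same method minimizes a Lipschitz convex average with $\tilde O(dGD/\epsilon)$ bits per worker. In high dimension, both rates are optimal for linear protocols up to logarithms. We leave aside non-linear protocols and the number of rounds that these bit counts require.

## A Technical Lemmas

Here $\varphi$ is a strongly convex potential, and all laws have finite second moments. For the transport facts, see Ambrosio et al. (2008) and Villani (2009).

**(A1) Smoothing.** We have $(\varphi_s)_t=\varphi_{s+t}$. If $\varphi$ is $1$-strongly convex, then $\varphi_t$ is $\frac1{1+t}$-strongly convex. The potential of any convolution with $N(0,tI)$ has Hessian at most $I/t$. Up to a constant depending only on $d$ and $t$,
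$$\varphi_t(y)=\min_\nu\ \mathbb E_\nu\Big[\varphi(x)+\frac{\|x-y\|^2}{2t}+\log\nu(x)\Big].$$
The minimizer is $\pi^\varphi_t(\cdot\mid y)$.

**(A2) Entropy inequalities.** If $q$ is $\lambda$-strongly log-concave, the Talagrand and log-Sobolev inequalities give
$$\tfrac\lambda2W_2^2(\nu,q)\le\mathrm{KL}(\nu\|q)\le\tfrac1{2\lambda}\mathbb E_\nu\|\nabla\log(\nu/q)\|^2.$$
If $\nu$ has mean $m$ and covariance $\Sigma$, then
$$2\,\mathrm{KL}(\nu\|N(0,I))\ge\|m\|^2+\operatorname{tr}\Sigma-d-\log\det\Sigma\ge\|m\|^2 .$$

**(A3) Shifts.** For every law $\nu$ and all $y,a$,
$$\varphi_t(y+a)-\varphi_t(y)\ge\mathbb E_{x\sim\nu}\inf_{x'}\Big[\varphi(x'+a)-\varphi(x')+\frac{\|x-x'\|^2}{4t}\Big]-\mathrm{KL}\big(\nu\,\|\,\pi^\varphi_t(\cdot\mid y)\big).$$
This is a form of Maurey's property $(\tau)$. To prove it, put $q=\pi^\varphi_t(\cdot\mid y)$. By (A1), the left side equals $\mathbb E_{\nu'}[\varphi(\cdot+a)-\varphi]+\mathrm{KL}(\nu'\|q)$ for some law $\nu'$. By (A2) and the triangle inequality,
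$$W_2^2(\nu,\nu')\le4t\big(\mathrm{KL}(\nu\|q)+\mathrm{KL}(\nu'\|q)\big).$$
Couple $\nu$ and $\nu'$ optimally.

**(A4) Energy.** Under the law with potential $\varphi$, we have $\mathbb Ee^{(\varphi-\min\varphi)/2}\le2^d$. This follows from $\varphi(\frac{x+x_\star}2)\le\frac12(\varphi(x)+\varphi(x_\star))$, for the minimizer $x_\star$, and a change of variables.

**(A5) Transport.** Let $T$ be the Brenier map between densities $\nu$ and $\nu'$. It is the gradient of a convex function, and $\nu=\nu'(T)\det\nabla T$ holds $\nu$-almost everywhere. If $\nu$ has finite Fisher information, displacement convexity gives
$$\textstyle\int\nu'\log\nu'\ge\int\nu\log\nu+\mathbb E_\nu\langle\nabla\log\nu(x),T(x)-x\rangle.$$
Suppose both densities are smooth and positive, with $-\nabla^2\log\nu\preceq LI$ and $-\nabla^2\log\nu'\succeq\lambda I$. Then $T$ is $\sqrt{L/\lambda}$-Lipschitz (Caffarelli, 2000; Chewi and Pooladian, 2023).

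**(A6) Proximal sampler.** Let $q$ be $\lambda$-strongly log-concave. Add $N(0,hI)$ to the current point, and redraw the point from its posterior under $q$. This multiplies the divergence from $q$ by at most $(1+\lambda h)^{-2}$ (Chen et al., 2022).

## B Invariance: Proof of Lemma 4

In the coordinates $(x,w,u,e)$, the flow is a composition of shears, so it preserves volume. Along almost every trajectory, $\frac d{dt}\log\Pi=-\omega$, where $\omega:=2\langle e,\nabla V(x)\rangle$.

Let $\lambda$ be the total jump rate and $\mathcal J$ the jump kernel including rates. We claim that
$$\Pi\mathcal J=(\lambda-\omega)\Pi. \tag{5}$$
Refreshes and local steps preserve $\Pi$, so they contribute equally to inflow and outflow.

For the other events, fix $g$ and all coordinates except $a=\langle g,e\rangle$, which is standard Gaussian under $\Pi$. A tilt redraws $a$ from this law and then possibly flips it. Together with the extra events, the flips move mass from $a$ to $-a$ at rate $(2dab)_+$. The net gain relative to $\Pi$ is
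$$(-2dab)_+-(2dab)_+=-2dab.$$
Its mean over $g$ is $-\omega$, which proves (5).

Start the process from $\Pi$. Let $\rho^k_t$ be the density at time $t$ on the event of fewer than $k$ jumps, so $\rho^0=0$. Suppose $\rho^k\le\Pi$. Conditioning on the last jump gives, along a flow line $(Z_s)$,
$$\rho^{k+1}_t(Z_t)\le\Pi(Z_0)e^{-\int_0^t\lambda}+\int_0^t\big((\lambda-\omega)\Pi\big)(Z_s)\,e^{-\int_s^t\lambda}\,ds=\Pi(Z_t).$$
The equality holds because the integrand is the derivative of $\Pi(Z_s)e^{-\int_s^t\lambda}$.

Thus $\rho^k\le\Pi$ for all $k$. The expected number of jumps is then at most $t\,\mathbb E_\Pi\lambda<\infty$, so there is no explosion. The law at time $t$ is a probability law bounded by $\Pi$, and so it equals $\Pi$. ∎

## C The Corrector: Proof of Lemma 7

By warmness, $y_t$ and $v_t$ are Lipschitz curves in $L^2$. For almost every $t$, their derivatives are $u=v+e$ and $-\nabla V(x)$. Write $T_t=\nabla\psi_t$ and $A:=\nabla T_t(y_t)$. The matrix $A$ exists almost surely and satisfies $0\preceq A\preceq\Lambda I$.

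**Step 1: $X_t$ is Lipschitz in $L^2$.** Let $\Phi(t,s):=\mathbb E\langle y_t,X_t-X_s\rangle$. Since $X_s$ and $X_t$ have the same law, $\mathbb E\psi_t^*(X_s)=\mathbb E\psi_t^*(X_t)$. For every random vector $a\in L^2$, Fenchel's inequality therefore gives
$$\Phi(t,s)\ge\mathbb E\langle a,X_s-X_t\rangle-\mathbb E\big[\psi_t(y_t+a)-\psi_t(y_t)-\langle a,X_t\rangle\big]. \tag{6}$$
Taking $a=(X_s-X_t)/\Lambda$ shows that $\Phi(t,s)\ge\mathbb E\|X_s-X_t\|^2/(2\Lambda)$. Moreover,
$$\Phi(t,s)+\Phi(s,t)=\mathbb E\langle y_s-y_t,X_s-X_t\rangle. \tag{7}$$
Hence $\|X_s-X_t\|_{L^2}\le\Lambda\|y_s-y_t\|_{L^2}$. So $\mathcal C$ is absolutely continuous, and $\dot X$ exists in $L^2$ for almost every $t$.

**Step 2: an inequality for $\dot X$.** Use (6) with $ha$ in place of $a$ and $s=t+h$. By dominated convergence, as $h\to0$ from either side,
$$\liminf h^{-2}\Phi(t,t+h)\ge\mathbb E\langle a,\dot X\rangle-\tfrac12\mathbb E\,a^\top Aa.$$
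Now put $s=t+h$ in (7), divide by $h^2$, and integrate over an arbitrary interval. Shift the variable in the second term and apply Fatou's lemma to $\Phi\ge0$. For almost every $t$ and all $a\in L^2$, we obtain
$$\mathbb E\langle u,\dot X\rangle\ge2\,\mathbb E\langle a,\dot X\rangle-\mathbb E\,a^\top Aa. \tag{8}$$

**Step 3: $r:=\dot X-Au$ is a function of $y_t$.** The quotient $(T_t(y_s)-T_t(y_t))/(s-t)$ tends to $Au$ in $L^2$. So $r$ is the $L^2$ limit of
$$r_s:=\frac{T_s(y_s)-T_t(y_s)}{s-t},$$
and $r_s$ is a function of $y_s$.

Let $\chi$ be a bounded function of the trajectory. Put $\chi_s(y):=\mathbb E[\chi\mid y_s=y]$. This is a ratio of Gaussian mixtures, so it is bounded and jointly continuous in $(s,y)$. For bounded continuous $\phi$,
$$\mathbb E\big[r\,(\chi-\chi_t(y_t))\phi(y_t)\big]=\lim_{s\to t}\mathbb E\big[r_s(\chi-\chi_s(y_s))\phi(y_s)\big]=0 .$$
Thus $r-\mathbb E[r\mid y_t]$ is orthogonal to all products $\chi\phi(y_t)$. The trajectory and $y_t$ determine all variables involved, so these products span a dense subspace. Hence $r=\mathbb E[r\mid y_t]$.

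**Step 4: the derivative.** Define
$$m:=\mathbb E[v\mid y],\quad\Sigma:=\mathrm{Cov}(v\mid y),\quad\bar e:=\mathbb E[e\mid y],\quad\hat e:=\mathbb E[e\mid y,v]-\bar e,\quad b:=m+\bar e/2 .$$
Substituting $a=u-b$ and $\dot X=Au+r$ in (8) gives $\mathbb E\langle m,r\rangle\ge-\mathbb E\,b^\top Ab$. Therefore
$$\dot{\mathcal C}\le\mathbb E\langle\nabla V(x),X-y\rangle+\mathbb E\big[v^\top(I-A)u+b^\top Ab\big].$$

Given $y$, the last bracket has mean
$$\|m\|^2+\langle m,\bar e\rangle+\tfrac14\bar e^\top A\bar e+\operatorname{tr}((I-A)\Sigma)+\mathbb E\big[(v-m)^\top(I-A)\hat e\mid y\big].$$
By Young's inequality and $\Lambda\ge1$, this is at most
$$2\|m\|^2+\operatorname{tr}\Big(\Big[I-A+\frac{(I-A)^2}{4\Lambda}\Big]\Sigma\Big)+\Lambda\big(\|\bar e\|^2+\mathbb E[\|\hat e\|^2\mid y]\big).$$

Since $(I+A^{1/2})^2\preceq4\Lambda I$, the matrix in square brackets is at most
$$I-A+(I-A^{1/2})^2=2(I-A^{1/2}).$$
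Also $\operatorname{tr}(A^{1/2}\Sigma)\ge d+\frac12\log\det A+\log\det\Sigma$. Using (A2), and Jensen's inequality for the memory terms, we get
$$\dot{\mathcal C}\le\mathbb E\langle\nabla V(x),X-y\rangle+4H^v-\mathbb E\log\det A+\Lambda\mathcal E .$$
Finally, the change of variables in (A5) gives $H^y=\mathbb E[F(y)-F(X)+\log\det A]$. ∎

## D Finite Messages: Proof of Lemma 9

**Size of the state.** The minimizer $x_\star$ of $V$ has norm at most $G$. Put
$$S:=\|x-x_\star\|^2+\|e\|^2,\qquad B^2:=8(\log M+2d+\ell)=O(d\ell).$$
Then $\|\nabla V(x)\|\le2G+\sqrt S$. The ideal process is $M$-warm at all times, so (A4) gives $\mathbb Ee^{S/4}\le Me^{2d}$. Consequently,
$$\mathbb P(S>B^2)\le\delta,\qquad\mathbb E[S;\,S>B^2]\le8\delta .$$
With probability $1-O(R\delta)$, we have $S\le B^2$ just before every ring of the three clocks. The averages $a$ and $b$ are then within range. The probability of more than $30R$ rings is $e^{-\Omega(R)}$.

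**Extra events.** We have $2d|ab|\le\|e\|\|\nabla V\|(\chi_1+\chi_2)$, where each $\chi_j$ is $d$ times a squared coordinate of a uniform unit vector. These satisfy $\mathbb P(\chi_j>s)\le2e^{-s/2}$.

Let $P:=B(2G+B)=O(G\sqrt d\,\ell)$, so that $R\ge4P\ell$. On $\{S\le B^2\}$, the total extra rate is at most
$$2P\,\mathbb E\Big(\chi_1-\frac R{2P}\Big)_+\le8P\delta .$$
On $\{S>B^2\}$, it is at most $2\|e\|\|\nabla V\|\le6GS$. The expected number of extra events is therefore $O(R\delta)$.

**Rounding.** Suppose the two processes agree before a refresh or a tilt. Both keep $v$ fixed and change only $\langle g,e\rangle$. In the ideal process, its new density is the standard Gaussian density times $1-\mathrm{clip}_{[-1,1]}(2d\zeta b/R)$, with $b=0$ for a refresh. The derivative of this density has $L^1$ norm at most $3$.

Rounding $a$ shifts the density by at most $\delta$. Rounding $b$ changes the flip probability by at most $2d|\zeta|\delta/R$. So the new states can be coupled to agree exactly with probability $1-O(\delta)$.

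**Local steps.** The exact posterior is the Gaussian proposal reweighted by $e^{-f}$. By Gaussian concentration, a proposal satisfies $|f-\mathbb Ef|\le\frac12$ except with probability $2e^{-1/(8G^2\sigma^2)}\le\delta^2$.

Fix such an $x_0$, and let $h(x):=e^{f(x_0)-f(x)-1}$. Then $\mathbb E\min\{1,h\}\ge0.13$, and
$$\mathbb E(h-1)_+\le\big(\mathbb Eh^2\cdot\mathbb P(h>1)\big)^{1/2}=O(\delta).$$
So truncating $h$ at $1$ changes the output law by $O(\delta)$. All $10\ell$ trials fail with probability at most $\delta$. Rounding and range errors add $O(\delta)$ per trial.

There are $O(R)$ events and calls to Local, so the total failure probability is $O(R\ell\delta)$. ∎

## E Linear Measurements: Proof of Lemma 11

We may assume that the algorithm is deterministic, and that its measurement matrices $S_j$ are symmetric and orthonormal in the Frobenius inner product. With $Z:=\theta\theta^\top$, answer $j$ is $\langle S_j,Z\rangle$ plus fresh $N(0,2/d)$ noise.

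**A truncated experiment.** Let $c_0:=1/400$. Replace the mean of answer $j$ by
$$a_j:=\langle S_j,Z\rangle\,\mathbf 1\Big\{\sum_{i\le j}\langle S_i,Z\rangle^2\le c_0\Big\}.$$
We work in this experiment until the last paragraph.

Let $\mathcal T_k$ consist of $b$ and the first $k$ answers. Let $I_k$ be the mutual information between $\theta$ and $\mathcal T_k$, and put $Y_k:=\mathbb E\sum_{j\le k}a_j^2$. The formula for the divergence of shifted Gaussians gives
$$I_0\le d\gamma^2/2,\qquad I_l-I_k\le\tfrac d4(Y_l-Y_k)\quad\text{for }l\ge k.$$

**Gaussian couplings.** Realize $\theta$ as the endpoint $U_1$ of a Brownian motion with covariance $tI/d$, whose bridge is independent of everything else. Define the Föllmer drift and its residual by
$$u^k_t:=\mathbb E\Big[\frac{\theta-U_t}{1-t}\,\Big|\,U_{\le t},\mathcal T_k\Big],\qquad z_k:=\theta-\int_0^1u^k_t\,dt,\qquad Q_k:=d\int_0^1\|u^k_t\|^2dt .$$
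We use three standard facts (Lehec, 2013), applied conditionally on $\mathcal T_k$:

- The vector $z_k$ has law $N(0,I/d)$ and is independent of $\mathcal T_k$.
- The log-ratio of posterior to prior at $\theta$ equals $\mathcal M_k+Q_k/2$. Here $\mathcal M_k$ is the endpoint of a continuous martingale with quadratic variation $Q_k$.
- $\mathbb EQ_k=2I_k$.

For fixed $t$, the drift $u^k_t$ is a martingale in $k$. Therefore
$$\mathbb E\|\theta-z_k\|^2\le\gamma^2+\tfrac12Y_k,\qquad\mathbb E\|z_k-z_l\|^2\le\tfrac12(Y_l-Y_k). \tag{9}$$

We also need a tail bound. Each of the following holds with probability $1-e^{-\Omega(d)}$.

1. The log-likelihood ratio of $\mathcal T_k$ given $\theta$, against pure noise, is at most $c_0d$. Indeed, it is a martingale with conditionally Gaussian increments plus half their total variance. That variance is at most $d(\gamma^2\|\theta\|^2+c_0/2)$, which is at most $c_0d$ when $\|\theta\|^2\le2$.
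2. The marginal log-likelihood ratio of $\mathcal T_k$ is at least $-c_0d$, by Markov's inequality.
3. $\mathcal M_k\ge-Q_k/4-2c_0d$, because $\mathbb Ee^{-\mathcal M_k/2-Q_k/8}\le1$.

By Bayes' rule, the first two give $\mathcal M_k+Q_k/2\le2c_0d$. With the third, $Q_k\le16c_0d$. Hence $\|z_k-z_l\|^2\le64c_0$ with probability $1-e^{-\Omega(d)}$.

**One block of measurements.** Let $0<l-k\le c_0d/\log d$. Let $P$ project onto the span of $S_1,\dots,S_k$, and $P'$ onto the span of $S_{k+1},\dots,S_l$. With $\Delta:=z_k-z_l$, write
$$Z=z_lz_l^\top+(Z-z_kz_k^\top)+(\Delta z_l^\top+z_l\Delta^\top)+\Delta\Delta^\top .$$
We bound the four projections in Frobenius norm.

1. By independence and Bessel's inequality,
$$\mathbb E\|P'z_lz_l^\top\|^2=d^{-2}\,\mathbb E\sum_{k<j\le l}\big((\operatorname{tr}S_j)^2+2\big)\le\frac{d+2N}{d^2}=O(d^{-1/2}).$$
The same bound holds for $\mathbb E\|Pz_kz_k^\top\|^2$.

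2. Using $\langle\theta,z_k\rangle^2\ge2\langle\theta,z_k\rangle-1$ and (9),
$$\mathbb E\|Z-z_kz_k^\top\|^2\le2\,\mathbb E\|\theta-z_k\|^2+\tfrac4d\le Y_k+2\gamma^2+\tfrac4d .$$
The earlier measurements already capture almost all of this. Indeed, $\mathbb E\|PZ\|^2\ge Y_k$ and item 1 give $\mathbb E\|P(Z-z_kz_k^\top)\|^2\ge Y_k-O(d^{-1/4})$. Since $PP'=0$,
$$\mathbb E\|P'(Z-z_kz_k^\top)\|^2=O(\gamma^2).$$

3. We have $\|P'(\Delta z_l^\top+z_l\Delta^\top)\|^2\le4\|\Delta\|^2\sum_{k<j\le l}\|S_jz_l\|^2$. Given $\mathcal T_l$, the sum is a nonnegative combination of $\chi^2_1$ variables with total weight at most $c_0/\log d$. It exceeds $8c_0$ with probability $O(d^{-2})$. The variables involved have bounded moments of each fixed order, so the expectation is at most $32c_0\,\mathbb E\|\Delta\|^2+O(1/d)$.

4. By the tail bound, $\mathbb E\|\Delta\Delta^\top\|^2\le64c_0\,\mathbb E\|\Delta\|^2+e^{-\Omega(d)}$.

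By (9), $\mathbb E\|\Delta\|^2\le\frac12\mathbb E\|P'Z\|^2$. Combining the four bounds gives
$$\mathbb E\|P'Z\|^2\le O(\gamma^2)+192c_0\,\mathbb E\|P'Z\|^2 .$$
Since $192c_0<\frac12$, each block contributes $O(\gamma^2)$.

**Summation.** Adding over the blocks,
$$Y_N\le\mathbb E\sum_{j\le N}\langle S_j,Z\rangle^2\le C\gamma^2\Big(1+\frac{N\log d}d\Big)=:\Gamma .$$
Run the true and truncated experiments with the same noise. They agree unless the sum above exceeds $c_0$, which has probability at most $\Gamma/c_0$.

In the truncated experiment, $z_N$ is independent of $\hat x$. So (9) gives
$$\mathbb E\langle\theta,\hat x\rangle^2\le2\,\mathbb E\|\theta-z_N\|^2+2/d=O(\Gamma).$$
By Markov's inequality, the probability in the lemma is $O(\Gamma/\gamma)$. ∎
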